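# MAXIMUM CAPACITY AUGMENTATION WITH LOCAL ROUNDING TO BASIC FLOWS ENDS IN O(m log m) ITERATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Queyranne showed that the algorithm Capacity, which always uses an augmenting path of largest capacity, can run forever on a network with real capacities. We follow each augmentation by a rounding step, which keeps the flow value and moves to a nearby basic flow. On a network with $n$ vertices and $m$ arcs, the resulting algorithm stops after at most $1+8m\ln(8mn)$ iterations, for all real capacities and all ways of breaking ties. It uses neither scaling nor contraction. For integer data with average capacity $\bar c$, it also stops after $O(m+n\log\bar c)$ iterations. The order $m\log m$ is attained for suitable initial flows and admissible roundings, and $m^{1.58}$ iterations can occur if the basic flow need not be nearby. The method extends to greedy circuit augmentation in linear programming, with a bound that depends on the matrix and the objective, but not on the right-hand side or the upper bounds.

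*Subject classification.* Primary: 90C35. Secondary: 90C05.

*Key words.* Maximum flow, Greedy augmentation, Basic solutions, Strongly polynomial bounds, Circuit augmentation.

## 1. INTRODUCTION

Let $N=(V,A,c)$ be a directed network with $n$ vertices, $m$ arcs, a source $s$, a sink $t$ and positive real capacities $c(a)$. Parallel arcs are allowed, and loops are not. A *flow* is a real function $x$ on $A$ which is conserved at every vertex other than $s$ and $t$. Its *value* $v(x)$ is the net amount leaving $s$. It is *feasible* if $0\le x\le c$. We write $v^*$ for the maximum value of a feasible flow, $g(x)=v^*-v(x)$ for the *gap* of $x$, and $\|x\|=\max_a|x(a)|$.

The *augmenting network* $N_x$ of a feasible flow $x$ contains each arc $a$ with capacity $c(a)-x(a)$ and its reverse with capacity $x(a)$, arcs of capacity zero being omitted. An *augmenting path* is an elementary $(s,t)$-path of $N_x$. Its capacity is the least capacity of its arcs. We denote by $w(x)$ the largest capacity of an augmenting path, with $w(x)=0$ if $x$ is maximum.

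An arc is *free* if $0<x(a)<c(a)$, and *tight* otherwise. A feasible flow is *basic* if its free arcs form a forest when orientations are ignored. The zero flow is basic.

The algorithm Capacity of Edmonds and Karp [5] increases the value by $w(x)$ at each iteration. With integer capacities of average $\bar c$, it needs $O(m(\log m+\log\bar c))$ iterations. Zadeh [18] raised the question of a bound that does not involve the capacities. Queyranne [13] proved that there is none: the algorithm can be infinite on real data, and can need on the order of $m\log\bar c$ iterations on integer data. Infinite runs were later found for two related methods, minimum ratio canceling [10] and Fujishige's maximum adjacency algorithm [8], [16].

These examples suggest that a good capacity-independent bound requires giving up the greedy choice of path. We show that the greedy choice can be kept, with a bound that is within a logarithmic factor of the best possible. The following algorithm will be called *Rounded Capacity*.

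> Start from a basic flow $x$. While $w(x)>0$, augment along a path of capacity $w(x)$, and replace the result by any basic flow $x^+$ of the same value such that
> $$\|x^+-x\|\le n\,w(x).\tag{1}$$

We call such a replacement a *local rounding*. One can always be obtained by canceling fewer than $n$ cycles of free arcs. Our main result is that Rounded Capacity needs $O(m\log m)$ iterations for arbitrary real capacities. Thus the term $\log\bar c$ disappears from the bound of Edmonds and Karp. A network of $m$ parallel unit arcs already requires $m$ iterations.

Several earlier results are close to this one.

- Using basic flows to obtain finiteness goes back to Johnson [9].
- If one moves to a vertex of the flow polytope after each greedy step, an $O(m^2\log m)$ bound follows from a lemma of Goemans on geometrically decreasing signed sums (see Radzik [14]). We regard that bound as known.
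- Dadush, Koh, Natura and Végh [2] made minimum ratio canceling finite by interleaving it with cancellations of circuits in the support. For feasibility problems on networks, their bound is $O(nm\log m)$ minimum ratio steps.
- Orlin [11] solves minimum cost flow problems with $O(m\log n)$ shortest path computations, using scaling, contraction and flows that violate conservation. We borrow from his analysis the idea that each element of the network matters during only logarithmically many scales.

The new ingredient is a refinement of the inequality $g(x)\le m\,w(x)$, on which Queyranne's convergence proof rests. At a basic flow, the factor $m$ can essentially be replaced by the number of tight arcs that still have to move appreciably. We measure this movement against a maximum flow determined by the run itself.

Our bounds count augmentations, and do not count the cycle cancellations inside a rounding. We claim no improvement on the fastest running times for maximum flow, such as [12].

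Section 2 describes a local rounding, and Section 3 proves the main bound. Section 4 treats integer capacities and gives lower bounds, which show in particular that condition (1) cannot be dropped. Section 5 extends the main bound to linear programs.

## 2. A rounding procedure

Let $x$ be a basic flow and $x'$ a feasible flow. Call an arc *released* if it is tight in $x$ and free in $x'$. Let $a_1,\dots,a_r$ be the released arcs, in any order. Let $F$ be the set of arcs that are free in both flows, so that $F$ is a forest.

The procedure *Return* starts from $x'$ and performs the following steps for $i=1,\dots,r$.

1. If $F\cup\{a_i\}$ contains a cycle, send flow around it in the direction that moves the flow on $a_i$ back toward $x(a_i)$. Stop as soon as an arc of the cycle becomes tight.
2. Add $a_i$ to $F$, and then remove all tight arcs from $F$.

**Lemma 1:** *Return produces a basic flow $x^+$ with $v(x^+)=v(x')$ and*
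$$\|x^+-x\|\le(r+1)\,\|x'-x\|.$$

**Proof:** After $a_i$ has been treated, $F$ is a forest, because the only possible cycle has lost an arc. The free arcs are then those of $F$ together with $a_{i+1},\dots,a_r$, and the latter still carry their flows from $x'$. Hence the final flow is basic. Sending flow around a cycle preserves the value.

The arc $a_i$ would be tight if its flow returned to $x(a_i)$. The amount sent at its turn is therefore at most $|x'(a_i)-x(a_i)|\le\|x'-x\|$. Adding these $r$ changes to $x'-x$ gives the inequality. #

An augmenting path releases at most $n-1$ arcs, so Return achieves (1).

With this rounding, the algorithm uses only additions, subtractions and comparisons. A direct implementation takes $O(m+n^2)$ operations per iteration. Fibonacci heaps [7] for the path and dynamic trees [17] for $F$ reduce this to $O(m+n\log n)$.

## 3. Termination

**Theorem 2:** *For all positive real capacities, every initial basic flow, and all choices of maximum capacity paths and local roundings, Rounded Capacity reaches a maximum flow after at most $1+8m\ln(8mn)$ iterations.*

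The proof uses the decomposition of flows [6]. If $x$ and $y$ are feasible flows, then
$$y-x=\sum_j\lambda_jp_j,\qquad\lambda_j>0.\tag{2}$$
Here each $p_j$ is the signed incidence vector of an elementary cycle, $(s,t)$-path or $(t,s)$-path, and each nonzero entry $p_j(a)$ has the sign of $y(a)-x(a)$. By Carathéodory's theorem, we may take the $p_j$ linearly independent. The agreement of signs has two consequences:

- adding any subset of the terms of (2) to $x$ gives a feasible flow;
- $\lambda_j\le|y(a)-x(a)|$ whenever $p_j(a)\ne0$.

Take $y$ maximum and keep only the $(s,t)$-paths in (2). The resulting flow is feasible and has value at least $v^*$. Hence:
$$\text{every feasible flow }x\text{ is within distance }g(x)\text{ of a maximum flow.}\tag{3}$$

**Lemma 3:** *If $x$ is a basic flow and $y$ is a maximum flow, then*
$$g(x)\le w(x)+\sum_{a\text{ tight in }x}\min\{w(x),\,|y(a)-x(a)|\}.$$

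**Proof:** Let $J$ index the $(s,t)$-paths in (2). Then $g(x)\le\sum_{j\in J}\lambda_j$. Each of these paths is an augmenting path for $x$ of capacity at least $\lambda_j$, so $\lambda_j\le w(x)$. This settles the case $|J|\le1$.

Otherwise, consider the linear map that restricts a flow to the tight arcs of $x$. A flow in its kernel is supported on a forest, and so it vanishes if its value is zero. The kernel thus has dimension at most one. Since the $p_j$ are independent, the matrix
$$\big(p_j(a)\big),\qquad j\in J,\quad a\text{ tight in }x,$$
has rank at least $|J|-1$.

Choose a nonsingular submatrix of order $|J|-1$, and a nonzero term in the expansion of its determinant. This term assigns to every $j\in J$ but one a tight arc $a_j$ with $p_j(a_j)\neq0$, and these arcs are distinct. For each such $j$,
$$\lambda_j\le\min\{w(x),\,|y(a_j)-x(a_j)|\}.$$
The remaining path contributes at most $w(x)$. #

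The next proposition is more general than Theorem 2.

**Proposition 4:** *Let $K\ge1$, and let $x^0,x^1,\dots$ be a finite or infinite sequence of feasible flows such that*
$$\|x^{h+1}-x^h\|\le K\big(v(x^{h+1})-v(x^h)\big)\quad\text{for all }h.\tag{4}$$
*Call step $h$ greedy if $x^h$ is basic and $v(x^{h+1})-v(x^h)\ge w(x^h)>0$. Then at most $1+8m\ln(8Km)$ steps are greedy.*

**Proof:** It suffices to consider a finite sequence $x^0,\dots,x^L$. By (4), its values are nondecreasing. By (3), there is a maximum flow $y$ with $\|y-x^L\|\le g(x^L)$. Summing (4), we obtain
$$\|y-x^h\|\le K\,g(x^h)\quad\text{for all }h.\tag{5}$$

Attach to each arc $a$ the two numbers $y(a)$ and $c(a)-y(a)$. To each positive number $\beta$ in this list, counted with multiplicity, assign the *window*
$$W_\beta=\Big[\frac{\beta}{2K},\;4m\beta\Big].$$
We measure an interval with ends $0<\alpha\le\alpha'$ by its logarithmic length $\ln(\alpha'/\alpha)$. The lengths of the windows add up to at most $2m\ln(8Km)$.

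Consider a greedy step $h$, and put $g=g(x^h)$ and $w=w(x^h)$. If $w=g$, the next flow is maximum, so this happens at most once. Otherwise associate with the step the interval $I_h=(g-w,\,g]$. These intervals are pairwise disjoint, since $g(x^{h+1})\le g-w$. We claim that
$$\sum_\beta\operatorname{length}(I_h\cap W_\beta)\ge\frac14.\tag{6}$$

For an arc $a$ that is tight in $x^h$, put $\beta_a=|y(a)-x^h(a)|$. This is one of the two numbers attached to $a$. From (5) and Lemma 3,
$$\beta_a\le Kg,\qquad\qquad\sum_{a\text{ tight in }x^h}\min\{w,\beta_a\}\ge g-w.\tag{7}$$

*Case 1: $w\le g/2$.* The sum in (7) is at least $g/2$. The arcs with $\beta_a<g/(4m)$ contribute at most $g/4$, and every other arc contributes at most $w$. So at least $g/(4w)$ tight arcs satisfy
$$\frac g{4m}\le\beta_a\le Kg.$$
The window of each of them contains $[g/2,g]$, and hence $I_h$. The length of $I_h$ is $-\ln(1-w/g)\ge w/g$, and (6) follows.

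*Case 2: $g/2<w<g$.* By (7), some $\beta=\beta_a$ satisfies $(g-w)/m\le\beta\le Kg$. Each of the upper ends $g$ and $4m\beta$ is then at least twice each of the lower ends $g-w$ and $\beta/(2K)$. Thus $I_h\cap W_\beta$ has length at least $\ln2>1/4$.

Now sum (6) over the disjoint intervals $I_h$. It follows that there are at most $8m\ln(8Km)$ of them. #

**Proof of Theorem 2:** By (1), the flows of Rounded Capacity satisfy (4) with $K=n$, and every step is greedy. #

Proposition 4 also applies to the original algorithm, and to steps more general than paths.

**Corollary 5:**

*(a) In any run of the unmodified algorithm Capacity, finite or infinite, at most $1+8m\ln(8m)$ iterations start from a basic flow.*

*(b) Suppose an algorithm starts from a basic flow, and each iteration sends an acyclic feasible flow of value at least $w(x)$ in $N_x$ and then applies Return. Then it stops after $O(m\log m)$ iterations.*

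**Proof:** For (a), take $K=1$. For (b), an acyclic flow of value $\delta$ changes each arc by at most $\delta$, so Lemma 1 gives (4) with $K=m+1$. #

By (a), every infinite run of Capacity, including Queyranne's, has a cycle of free arcs at all but $O(m\log m)$ of its iterations.

Part (b) applies to Fujishige's algorithm [8], which can be infinite without rounding [16]. That algorithm grows a set from $\{s\}$ until it contains $t$, always adding the vertex that receives the largest total capacity in $N_x$ from the set. It then sends an acyclic flow whose value is the least of these totals. A path of capacity $w(x)$ leaves each of the sets that do not yet contain $t$, so this value is at least $w(x)$.

## 4. Integer capacities and worst-case behavior

Queyranne's networks requiring on the order of $m\log\bar c$ iterations are dense. After rounding, the coefficient of $\log\bar c$ is only of order $n$.

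**Proposition 6:** *If the capacities and the initial basic flow are integer, Rounded Capacity performs at most*
$$5m+2(n-1)\big(1+\lceil\log_2\bar c\,\rceil\big)$$
*iterations. This holds even if condition (1) is dropped.*

**Proof:** A basic flow of integer value is integer, as one sees by removing the leaves of its forest one at a time. By induction, all the increments $w(x)$ are positive integers. Their sum is at most $m\bar c$, so at most $m$ of them exceed $\bar c$.

For $0\le j\le\lceil\log_2\bar c\,\rceil$, put an iteration in class $j$ if $2^{j-1}<w(x)\le2^j$. Let $x$ be the flow at the first iteration of class $j$. Let $R$ be the set of vertices reachable from $s$ in $N_x$ along arcs of capacity greater than $2^j$. Then $t\notin R$, and $g(x)$ is at most the total capacity of the arcs of $N_x$ leaving $R$.

Each of the at most $n-1$ free arcs contributes at most $2^j$ to this total. A tight arc contributes $0$ or $c(a)$, and the latter only if $c(a)\le2^j$. Every iteration of class $j$ reduces the gap by more than $2^{j-1}$, so the size of the class is at most
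$$2(n-1)+2\sum_{a:\,c(a)\le2^j}\frac{c(a)}{2^j}.$$
For a fixed arc, the terms $c(a)/2^j$ with $2^j\ge c(a)$ add up to at most $2$. Summing over $j$ completes the proof. #

For the capacity-independent bound, on the other hand, the locality of the rounding matters.

**Proposition 7:** *For each of the following statements, there are arbitrarily large networks and initial basic flows for which it holds.*

*(a) For some choice of local roundings, Rounded Capacity performs at least $(m\log_2m)/144$ iterations.*

*(b) If condition (1) is dropped, so that any basic flow of the correct value may be chosen, the algorithm can perform at least $m^{1.58}$ iterations.*

The networks are constructed in the Appendix.

By (a), Theorem 2 is sharp up to a constant factor. By (b), it cannot be derived merely from the facts that the flows are basic and the increments greedy. The roundings in (a) are chosen by an adversary. For the particular procedure Return, we know only that the worst case lies between the orders $m$ and $m\log m$.

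## 5. Linear programs

Consider a linear program with $m$ variables,
$$\text{maximize }v(x)=\gamma x\quad\text{subject to}\quad Mx=b,\quad0\le x\le c.\tag{8}$$
The data are real, $0<c(a)\le\infty$, and we assume that an optimal solution exists. The gap, and the free, tight and released variables, are defined as before. A feasible point is a vertex if and only if the columns of its free variables are independent.

A *circuit* is a nonzero vector $p$ of minimal support such that $Mp=0$. It is *improving* if $\gamma p>0$. Let $\theta\geq 1$ be such that every circuit can be scaled to have all nonzero numbers among
$$|p(1)|,\ \dots,\ |p(m)|,\ |\gamma p|$$
in the interval $[1,\theta]$. We always use circuits scaled in this way.

Suppose $M$ is an integer matrix with subdeterminants at most $D\ge1$ in absolute value, and $\gamma$ is an integer vector with entries at most $C\ge1$ in absolute value. Then Cramer's rule allows $\theta=mDC$.

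Let $w(x)$ now be the largest gain obtainable by a feasible move from $x$ along a single circuit. Taking this move is the *deepest-descent* rule. The bounds for this rule in [3], [4] depend on the size of the right-hand side.

Fix $\rho\ge1$. An iteration starts from a non-optimal vertex $x$ and has two parts.

1. Move to a feasible point $x'$ with $v(x')-v(x)\ge w(x)/\rho$, where $x'-x$ is a positive combination of one or more improving circuits.
2. Apply Return, reading "independent set of columns" for "forest" and "circuit" for "cycle". There is one change: if the circuit found has $\gamma p\ne0$, move in its improving direction until a variable of its support becomes tight.

Every move is finite, because (8) has an optimum. As in Lemma 1, the iteration ends at a vertex $x^+$.

**Theorem 8:** *Starting from any vertex, this algorithm solves (8) in at most $8\rho m\ln(16m^2\theta^3)$ iterations. For integer $M$ and $\gamma$, this is $O(\rho m\log(mDC))$, for all real $b$ and $c$.*

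**Proof:** We first establish locality. Put $\Gamma=v(x^+)-v(x)$.

An improving move $\lambda p$ has norm at most $\lambda\theta$ and gains at least $\lambda$. So the norms of all improving moves of the iteration add up to at most $\theta\Gamma$. In particular, $\|x'-x\|\le\theta\Gamma$.

A move $\lambda p$ with $\gamma p=0$ returns a released variable $a_i$ toward $x(a_i)$. Since $|p(a_i)|\ge1$, it has $\lambda\le\|x'-x\|$, and hence norm at most $\theta^2\Gamma$. There are at most $m$ such moves, so
$$\|x^+-x\|\le2m\theta^2\,\Gamma.$$

Decomposition (2) remains valid, with linearly independent circuits $p_j$ whose signs agree with those of $y-x$ (see [2, Lemma 2.3], and apply Carathéodory's theorem). By keeping only the improving circuits, we see that every feasible $x$ is within distance $\theta g(x)$ of an optimal solution. For any finite initial part $x^0,\dots,x^L$ of the run, there is therefore an optimal $y$ with
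$$\theta\,\|y-x^h\|\le K\,g(x^h)\quad\text{for all }h\le L,\qquad\text{where }K=2m\theta^3.$$

Next we repeat the proof of Lemma 3 at the vertex $x=x^h$, with $g=g(x)$ and $w=w(x)$. Restriction to the tight variables is now injective on the kernel of $M$. Hence *all* the circuits $p_j$ can be assigned distinct tight variables $a_j$ in their supports. The gain $\lambda_j\gamma p_j$ is at most $w$. It is also at most $\theta\lambda_j\le\theta|y(a_j)-x(a_j)|$. Thus
$$g\le\sum_{a\text{ tight in }x}\min\{w,\beta_a\},\qquad\beta_a=\theta\,|y(a)-x(a)|\le Kg.$$

Form the windows $W_\beta=[\beta/(2K),4m\beta]$ for the finite positive numbers among $\theta y(a)$ and $\theta(c(a)-y(a))$. The terms with $\beta_a<g/(2m)$ contribute at most $g/2$ to the last sum. So at least $g/(2w)$ windows contain $[g/2,g]$.

The interval $(g-w/(2\rho),\,g]$ lies in $[g/2,g]$ and has logarithmic length at least $w/(2\rho g)$. The intervals of different iterations are disjoint. Each iteration thus uses at least $1/(4\rho)$ of the total length of the windows, which is at most $2m\ln(8Km)$. #

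Finding an exact deepest-descent step is NP-hard in general [4]. For networks, a construction of Barahona and Tardos [1] gives $\rho=1$ in polynomial time.

**Corollary 9:** *Consider a minimum cost flow problem with real supplies, finite real capacities, and integer costs at most $C\geq 1$ in absolute value. Starting from any feasible vertex, the algorithm above can be run so as to stop after $O(m\log(mC))$ iterations, each of which solves at most $2m$ assignment problems.*

**Proof:** For each capacity $\lambda$ occurring in $N_x$, find a cheapest family of vertex-disjoint directed cycles among the arcs of capacity at least $\lambda$. This is an assignment problem. Discard the cycles of nonnegative cost, and consider sending $\lambda$ around each of the others. Use the value of $\lambda$ that gives the largest gain.

The best single cycle is one of the families considered when $\lambda$ equals its capacity, so the gain is at least $w(x)$. Apply Theorem 8 with $\rho=D=1$. #

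Unlike the bound of [2] for general objectives, Theorem 8 depends on the objective, through $\theta$. We do not prove a nearly linear bound for arbitrary real costs.

## REFERENCES

[1] F. Barahona and É. Tardos (1989). Note on Weintraub's Minimum-Cost Circulation Algorithm. *SIAM J. Comput.* 18, 579-583.

[2] D. Dadush, Z.K. Koh, B. Natura and L.A. Végh (2022). On Circuit Diameter Bounds via Circuit Imbalances. *Proc. 23rd IPCO*. Full version: arXiv:2111.07913.

[3] J.A. De Loera, R. Hemmecke and J. Lee (2015). On Augmentation Algorithms for Linear and Integer-Linear Programming: From Edmonds-Karp to Bland and Beyond. *SIAM J. Optim.* 25, 2494-2511.

[4] J.A. De Loera, S. Kafer and L. Sanità (2022). Pivot Rules for Circuit-Augmentation Algorithms in Linear Optimization. *SIAM J. Optim.* 32, 2156-2179.

[5] J. Edmonds and R.M. Karp (1972). Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems. *J. Assoc. Comput. Mach.* 19, 248-264.

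[6] L.R. Ford and D.R. Fulkerson (1962). *Flows in Networks*. Princeton Univ. Press.

[7] M.L. Fredman and R.E. Tarjan (1987). Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms. *J. Assoc. Comput. Mach.* 34, 596-615.

[8] S. Fujishige (2003). A Maximum Flow Algorithm Using MA Ordering. *Oper. Res. Lett.* 31, 176-178.

[9] E.L. Johnson (1966). Networks and Basic Solutions. *Operations Research* 14, 619-623.

[10] S.T. McCormick and A. Shioura (2000). Minimum Ratio Canceling is Oracle Polynomial for Linear Programming, but Not Strongly Polynomial, Even for Networks. *Oper. Res. Lett.* 27, 199-207.

[11] J.B. Orlin (1993). A Faster Strongly Polynomial Minimum Cost Flow Algorithm. *Operations Research* 41, 338-350.

[12] J.B. Orlin (2013). Max Flows in O(nm) Time, or Better. *Proc. 45th STOC*, 765-774.

[13] M. Queyranne (1978). Theoretical Efficiency of the Algorithm "Capacity" for the Maximum Flow Problem. Report EP 78-R-43, École Polytechnique de Montréal. Also in *Math. Oper. Res.* 5 (1980), 258-266.

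[14] T. Radzik (1992). Newton's Method for Fractional Combinatorial Optimization. *Proc. 33rd FOCS*, 659-669.

[15] I.S. Reed (1954). A Class of Multiple-Error-Correcting Codes and the Decoding Scheme. *Trans. IRE Prof. Group Inform. Theory* 4, 38-49.

[16] A. Shioura (2004). The MA-Ordering Max-Flow Algorithm is Not Strongly Polynomial for Directed Networks. *Oper. Res. Lett.* 32, 31-35.

[17] D.D. Sleator and R.E. Tarjan (1983). A Data Structure for Dynamic Trees. *J. Comput. System Sci.* 26, 362-391.

[18] N. Zadeh (1973). More Pathological Examples for Network Flow Problems. *Mathematical Programming* 5, 217-224.

## Appendix: Proof of Proposition 7

We need a family of numbers that can be grouped in many ways, each way producing many groups whose sums fall short of a fixed total by the same small amount. We obtain it from the disjoint subcubes used by Reed [15] to recover the coefficients of a polynomial.

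Fix integers $e\ge1$, $d\ge e+2$ and $G\ge1$. Let $S_1,\dots,S_T$ be the subsets of size $e$ of $\{1,\dots,d\}$, so that $T=\binom de$. Write $|z|$ for the number of ones in a binary word $z$. For $z$ of length $d$, put
$$\sigma(z)=1+(-1)^{|z|}\sum_{j=1}^T2^{-j}\prod_{\ell\in S_j}z_\ell .$$
Then $0<\sigma(z)<2$.

Let $U$ be the set of words $u$ of length $d-e$ such that $|u|+e$ is odd, listed in a fixed order. Its size $k=2^{d-e-1}$ is even. Let $Q_i(u)$ be the set of the $2^e$ words of length $d$ that reduce to $u$ when the positions in $S_i$ are deleted.

**Lemma 10:** *For all $i$ and all $u\in U$,*
$$\sum_{z\in Q_i(u)}\sigma(z)=2^e-2^{-i}.$$

**Proof:** If $j\ne i$, choose a position in $S_i\setminus S_j$. Changing the letter in that position preserves $Q_i(u)$ and the $j$-th product, and reverses the sign $(-1)^{|z|}$. So the terms of index $j$ cancel.

The $i$-th product is nonzero for exactly one word of $Q_i(u)$. That word has $|u|+e$ ones, which is an odd number. #

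**The network.** The vertices are $s$, $t$ and the pairs $(\ell,z)$, where $0\le\ell\le d$ and $z$ is a binary word of length between $d-\ell$ and $d$. Put $\varepsilon_q=2^{-qT}$. The arcs are of five kinds.

- *Switching arcs*, of capacity $2^{e+1}$. For $1\le\ell\le d$ and each vertex $(\ell-1,z)$, write $z=z'\alpha z''$, where $\alpha$ is a letter and $z''$ has length $d-\ell$. One arc leads to $(\ell,z)$ and keeps the letter. Another leads to $(\ell,z'z'')$ and deletes it.
- *Supply arcs* of group $q$, for $0\le q<G$. One goes from $s$ to each $(0,z)$, with capacity $\varepsilon_q\sigma(z)$.
- *Filler arcs* of group $q$, for $0\le q<G$. One goes from $s$ to each $(d,u)$ with $u\in U$, with capacity $2^e(\varepsilon_q-\varepsilon_{q+1})$.
- *Spare arcs*. One goes from $s$ to each $(d,u)$ with $u\in U$, with capacity $1$.
- *Exit arcs*. One goes from each $(d,u)$ with $u\in U$ to $t$, with capacity $2^e$.

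Each level $\ell$ has at least $2^d$ and fewer than $2^{d+1}$ vertices. Hence
$$n\ge(d+1)2^d,\qquad m\le4d\,2^d+G\,2^d+(G+2)k\le(4d+2G)\,2^d.$$

**The flows.** Let $0\le q<G$, $1\le i\le T$ and $0\le j\le k/2$, and put $\delta=\varepsilon_q2^{-i}$. Define the flow $x(q,i,j)$ as follows.

For each $u\in U$ and $z\in Q_i(u)$, saturate the supply arc of group $q$ into $(0,z)$. Route its flow through the switching arcs, deleting a letter at level $\ell$ exactly when $\ell\in S_i$. By Lemma 10, this brings $2^e\varepsilon_q-\delta$ to each vertex $(d,u)$ with $u\in U$.

Saturate the filler arcs of groups $0,\dots,q-1$. They bring a further $2^e(1-\varepsilon_q)$ to each such vertex.

Finally, send $\delta$ on the spare arcs of the first $j$ words of $U$. The exit arcs of these $j$ words carry $2^e$, and the other exit arcs carry $2^e-\delta$. All remaining arcs carry zero. Thus
$$v\big(x(q,i,j)\big)=k\,2^e-(k-j)\,\delta.\tag{9}$$

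This flow is basic. Indeed, all supply and filler arcs are tight. Each vertex has at most one outgoing switching arc with positive flow, so these arcs form disjoint trees rooted at the vertices $(d,u)$, $u\in U$. Each tree is joined to $\{s,t\}$ by exactly one free arc, which is either its spare arc or its exit arc.

Moreover, $w(x(q,i,j))=\delta$. Every augmenting path ends with an exit arc, and so has capacity at most $\delta$. An unused spare arc followed by its exit arc attains this capacity.

**The run.** List the flows $x(q,i,j)$ with $j<k/2$ in lexicographic order, and append $x(G-1,T,k/2)$. Whenever the pair $(q,i)$ advances, $\delta$ is halved. By (9), each flow in the list therefore exceeds its predecessor $x$ in value by exactly $w(x)$. Apart from condition (1), the list is the beginning of a run of Rounded Capacity, with
$$GT\,k/2=G\binom de2^{d-e-2}$$
iterations.

In an iteration that starts in group $q$, no arc changes by more than $2^e\varepsilon_q$, while the increment is at least $2^{-T}\varepsilon_q$. Hence
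$$\|x^+-x\|\le2^{T+e}\,w(x).\tag{10}$$

For (a), take $e=1$ and $G=d\ge3$. Then $T=d$ and $2^{T+e}=2^{d+1}\le n$, so (10) implies (1). The number of iterations is $d^2\,2^{d-3}$. Since $m\le6d\,2^d$ and $\log_2m\le3d$, this is at least $(m\log_2m)/144$.

For (b), take $G=1$ and $d=3e$. The term $\binom de2^{d-e}$ is the largest of the $d+1$ terms in the binomial expansion of $(1+2)^d$. So there are at least $3^d/(4(d+1))$ iterations, while $m\le(4d+2)2^d$. Since $\log_23>1.58$, the number of iterations exceeds $m^{1.58}$ for all large $d$. #
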